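\documentclass[english]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{bussproofs}

\begin{document}
\institute{}
\title{The Non-injectivity Clause Set Schema Has Resolution Length $\Theta(n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The {\em Non-injectivity Assertion} (NiA) says that a function from the natural
numbers to $\{0,\ldots,n\}$ takes some value twice. Cerna and Leitsch applied the
{\em schematic CERES method} to a proof of this statement and refuted the resulting
clause set $C(n)$ by resolution. Their refutation has factorial size as a tree, and
remains exponential when derived clauses are shared. In this work we refute $C(n)$,
with sharing, in $(3n^2+13n+8)/2$ resolution inferences, and we prove that every
refutation needs more than $n^2/4$. Our refutation has polynomially many symbols.
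It has $O(n^3)$ inferences if only most general unifiers are allowed and binary
factoring is counted. Without sharing, $n^{(1-o(1))n}$ inferences are necessary.
We also answer their question whether $C(n)$ has a refutation in the original
{\em schematic resolution calculus}, taken in its formulation with auxiliary numeric
arguments. It has one if the numeric arguments of calls may contain primitive
recursive defined functions, and it has none if they are built from zero, successor
and variables alone.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gentzen's {\em Hauptsatz}~\cite{Gentzen} turns an \textbf{LK}-proof that uses lemmas
into one that does not. For proof analysis the value of this transformation lies in
the explicit information, such as a {\em Herbrand sequent}, which can be read off the
result. The CERES method of Baaz and Leitsch~\cite{CERES} reduces the transformation
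to a problem of automated deduction. The cuts of a proof give rise to an
unsatisfiable {\em characteristic clause set}, and any resolution refutation of that
set is the skeleton of a proof with atomic cuts only.

An inductive argument can be treated as a sequence of proofs indexed by a parameter,
as was done for F\"urstenberg's proof of the infinitude of primes~\cite{Primes}.
Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} made such {\em proof schemata} formal
objects and extended CERES to them. Here one has to refute an infinite sequence of
clause sets, and to describe all the refutations by one finite recursive definition,
a {\em resolution proof schema}.

Cerna and Leitsch~\cite{CL15} tested this method on the infinitary pigeonhole
principle, in a form they call the NiA-schema. Their main theorem is that its
characteristic clause set $C(n)$ has a resolution refutation for every $n$, which they
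construct explicitly. For $N=n+1$ function values, their refutation tree uses the
clause describing the codomain $N!\sum_{i=0}^{N}1/i!$ times. It derives a separate
clause for each nonempty set of values, so it stays exponential if repeated clauses
are shared. They left open whether any refutation of $C(n)$ fits the calculus
of~\cite{DLRW}.

Later work changed either the statement or the calculus. In~\cite{CL16} the analysis
was completed for a weaker, ordered pigeonhole principle. Cerna~\cite{Cerna16} added
recursion over a special kind of list, expressed the factorial refutation in the
extended calculus, and extracted a Herbrand system from it. Other schematic calculi
were developed in~\cite{LPW,CLL,LL24,LLM26}. We know of no earlier refutation of
$C(n)$ of subexponential length, and of no answer to the question about the original
calculus.

In this work we determine the length of a shortest refutation of $C(n)$ up to a
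constant factor. Let $L(n)$ be the least number of resolution inferences in a
refutation, where a derived clause may be used repeatedly. We prove
(Thm.~\ref{thm:upper} and~\ref{thm:lower}) that, for all $n\geq 0$,
\[
\left\lfloor \frac{(n+2)^2}{4}\right\rfloor+n+1
\;\leq\; L(n)\;\leq\; \frac{3n^2+13n+8}{2}.
\]
The upper bound uses the resolution rule of~\cite{CL15} with implicit contraction, and
introduces no new symbols. The lower bound holds even if factoring, substitution and
weakening are free. Sharing cannot be avoided, since a refutation tree needs
$n^{(1-o(1))n}$ leaves (Thm.~\ref{thm:tree}).

The quadratic lower bound is in fact a bound on depth, and this leads to an answer to
the question about the schematic calculus, which we take as formulated
in~\cite{CL16}. Any refutation schema of $C(n)$ must recurse on a number of size
$\Omega(n^2)$. This is impossible if the numeric arguments of its calls contain no
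defined function symbols (Thm.~\ref{thm:noschema}). With defined function symbols,
which the term language provides, four proof symbols suffice (Thm.~\ref{thm:schema}).

Several ideas come from the propositional pigeonhole principle, which is exponentially
hard for resolution~\cite{Haken}. Our invariant is a first-order form of the
``rectangular'' clauses in its standard exponential refutation; see Buss and
Pitassi~\cite{BP} and Razborov, Wigderson and Yao~\cite{RWY}. That one derivation can
stand for many symmetric ones is the idea of Krishnamurthy's symmetry rule, under
which the principle has short refutations~\cite{Krishnamurthy,Urquhart}. We have no
such rule, and substitution cannot permute the function values in $C(n)$. We show that
order-preserving renamings of the arguments are enough. The lower bounds adapt the
adversary arguments behind the $2^{\Omega(n\log n)}$ bounds for tree-like
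propositional resolution~\cite{IM,DR,BGL} to first-order derivations.

The remaining sections are arranged as follows. Sec.~\ref{sec:prelim} fixes the clause
set and the calculi. Sec.~\ref{sec:math} gives the informal argument, and
Sec.~\ref{sec:refute} turns it into the quadratic refutation. Sec.~\ref{sec:growth}
proves the lower bounds. Sec.~\ref{sec:schema} treats resolution proof schemata, and
Sec.~\ref{sec:conclusion} lists what remains open.

\section{The Clause Set Schema and the Resolution Calculi}\label{sec:prelim}

A {\em clause} is a sequent $\Pi\vdash\Delta$, where $\Pi$ and $\Delta$ are finite sets
of atoms. Thus contraction is implicit. We write $\circ$ for the componentwise union of
clauses, and we identify numbers with numerals.

\subsection{The Characteristic Clause Set of the NiA-schema}

\begin{definition}[The clause set $C(n)$~\cite{CL15}]
For $n\geq 0$, the set $C(n)$ consists of the following clauses:
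\[
\begin{array}{ll}
(C1) & \vdash \alpha\leq\alpha\\
(C2) & \max(\alpha,\beta)\leq\gamma\vdash\alpha\leq\gamma\\
(C3) & \max(\alpha,\beta)\leq\gamma\vdash\beta\leq\gamma\\
(C4_i)\quad & f(\beta)=i,\ f(\alpha)=i,\ s(\beta)\leq\alpha\vdash
   \qquad(0\leq i\leq n)\\
(C5) & \vdash f(\alpha)=0,\ldots,f(\alpha)=n.
\end{array}
\]
\end{definition}
As in~\cite{CL15}, all symbols are uninterpreted, including $=$ and $\leq$. We
abbreviate the atom $s(t)\leq t'$ by $t\prec t'$.

\subsection{Resolution Derivations}

\begin{definition}[Resolution rule]\label{def:res}
Let $D_1,D_2$ be clauses and $\sigma_1,\sigma_2$ substitutions with
$D_1\sigma_1=(\Pi\vdash\Delta,P)$ and $D_2\sigma_2=(\Pi',P\vdash\Delta')$, where
$P\notin\Delta$ and $P\notin\Pi'$. The resolution inference with {\em pivot} $P$ is
\begin{prooftree}
\AxiomC{$D_1$}
\AxiomC{$D_2$}
\RightLabel{$res(P)$}
\BinaryInfC{$\Pi,\Pi'\vdash\Delta,\Delta'$}
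\end{prooftree}
\end{definition}
Once the premises are renamed apart, this is the rule $res(\sigma,P)$ of~\cite{CL15}
together with contraction. To make the lower bounds more general we also admit a
{\em unary rule}, which infers from $D$ any clause containing an instance of $D$. It
covers factoring, substitution and weakening.

A {\em derivation} from $C(n)$ is a finite directed acyclic graph of such inferences
whose leaves are labelled by clauses of $C(n)$. It is a {\em refutation} if it ends in
the empty clause $\vdash$. Its {\em length} is the number of its resolution inferences,
and its {\em depth} is the largest number of resolution inferences on a path. It is
{\em tree-like} if each node is used as a premise at most once.

\subsection{Resolution Proof Schemata}

We recall the calculus of~\cite{DLRW} as presented in~\cite[Def.~6--9]{CL16}. There is
a numeric sort $\omega$ and an individual sort $\iota$. {\em Defined function symbols}
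are given by primitive recursive rewrite rules and may have values in either sort.
{\em Schematic variables} have type $\omega\to\iota$, and {\em clause variables} stand
for clauses. A {\em clause schema} is an expression, built from clauses and clause
variables by $\circ$ and primitive recursion, which evaluates to a clause.
{\em Resolution terms} are built from clause schemata by the constructor
$r(\rho_1;\rho_2;P)$, which denotes resolution of $\rho_1$ and $\rho_2$ on $P$ without
further substitution.

\begin{definition}[Resolution proof schema~\cite{DLRW,CL16}]\label{def:schema}
A resolution proof schema consists of symbols $\varrho_1,\ldots,\varrho_q$ and, for
each $i$, two rules
\[
\varrho_i(0,\bar w,\bar u,\bar X)\to\eta_i,\qquad
\varrho_i(k+1,\bar w,\bar u,\bar X)\to\eta'_i .
\]
Here $\bar w,\bar u,\bar X$ are vectors of $\omega$-variables, schematic variables and
clause variables. The resolution terms $\eta_i$ and $\eta'_i$ may contain {\em calls}
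$\varrho_j(a,\bar m,\bar t,\bar D)$ with $j>i$, and $\eta'_i$ may also contain calls
$\varrho_i(k,\bar m,\bar t,\bar D)$. The {\em numeric arguments} $a,\bar m$ are
$\omega$-terms, $\bar t$ replaces $\bar u$, and $\bar D$ is a vector of clause
schemata. The first argument of a call is its {\em recursion argument}.
\end{definition}

A schema is evaluated at $n$ by normalizing an initial call $\varrho_1(n,\ldots)$, in
which the remaining $\omega$-variables and clause variables have been instantiated.
Each schematic variable $u$ is replaced according to a {\em substitution schema}
$u\leftarrow\lambda k.t$. We speak of a {\em refutation schema of $C(n)$} if, for every
$n$, the result is a resolution tree which ends in $\vdash$ and whose leaves are
instances of clauses of $C(n)$.

\section{A ``Mathematical'' Version of the Refutation}\label{sec:math}

The refutation of~\cite{CL15} records which values have been taken, and so it visits
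all sets of values. We discard the values in the fixed order $0,1,\ldots,n$, and pay
for each with one more argument of $f$.

\begin{lemma}\label{lem:math}
Let $f:\mathbb{N}\to\mathbb{N}$ be injective and $x_0<\cdots<x_k$. Then $f(x_i)\geq k$
for some $i\leq k$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Assume the claim for $k$, and suppose that
$x_0<\cdots<x_{k+1}$ all have values at most $k$. By the claim for
$x_1,\ldots,x_{k+1}$, there is a largest $j\geq1$ with $f(x_j)=k$. Omit $x_j$ and apply
the claim to the other $k+1$ numbers. This gives an $i\neq j$ with $f(x_i)=k$. Then
$i<j$ by the choice of $j$, and $x_i<x_j$ contradicts injectivity. \qed
\end{proof}

The case $k=n+1$ yields the NiA statement. Two features of this proof make it short in
resolution. First, the claim for all increasing $(k+1)$-tuples is a single clause with
$k+1$ variables. Second, the omitted number is compared only with the numbers before
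it. The comparisons needed for position $j+1$ are therefore, after renaming, those for
position $j$ and one more.

\section{A Quadratic Refutation of the Characteristic Clause Set Schema}
\label{sec:refute}

Fix $n\geq0$. We first derive clauses expressing Lem.~\ref{lem:math}. The last of them
contains only atoms $x_i\prec x_j$, which we then remove using $(C1)$--$(C3)$.

\begin{definition}\label{def:H}
Let $[k]=\{0,\ldots,k\}$. For a finite set $I$ of indices and $0\leq c\leq n+1$, let
\begin{align*}
O(I)&=\{x_i\prec x_j\mid i,j\in I,\ i<j\},\\
F_c(I)&=\{f(x_i)=d\mid i\in I,\ c\leq d\leq n\}.
\end{align*}
For $0\leq k\leq n+1$, the clause $H_k$ is $O([k])\vdash F_k([k])$.
\end{definition}
Thus $H_0$ is a variant of $(C5)$, and $H_{n+1}$ is $O([n+1])\vdash$.

\begin{lemma}\label{lem:step}
Given $0\leq k\leq n$, the clause $H_{k+1}$ is derivable from $H_k$ and $(C4_k)$ by
$2(k+1)$ resolution inferences.
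\end{lemma}
\begin{proof}
Write $p(t)$ for the atom $f(t)=k$. Let $E_0$ be $H_k$, that is,
\[
O([k])\vdash F_{k+1}([k]),\,p(x_0),\ldots,p(x_k).
\]
For $1\leq j\leq k+1$ and a new variable $y$, let $E_j$ be
\[
O([k]),\,x_0\prec y,\ldots,x_{j-1}\prec y,\,p(y)\ \vdash\
F_{k+1}([k]),\,p(x_j),\ldots,p(x_k).
\]
For $0\leq j\leq k$ we have the following inference, whose right premise is a variant
of $(C4_k)$:
\begin{prooftree}
\AxiomC{$E_j$}
\AxiomC{$p(x_j),\,p(y),\,x_j\prec y\vdash$}
\RightLabel{$res(p(x_j))$}
\BinaryInfC{$E_{j+1}$}
\end{prooftree}
So $k+1$ inferences produce all of $E_1,\ldots,E_{k+1}$.

For $0\leq j\leq k+1$, let $I_j=[k+1]\setminus\{j\}$ and let $\delta_j$ be the
simultaneous substitution
\[
\delta_j=\{y\leftarrow x_j\}\cup\{x_i\leftarrow x_{i+1}\mid j\leq i\leq k\}.
\]
It maps $x_0,\ldots,x_k$, in order, to the variables with indices in $I_j$. Hence, for
$j\geq1$, the clause $E_j\delta_j$ is
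\begin{equation}\label{eq:E}
\begin{split}
O(I_j),\,x_0\prec x_j,\ldots,x_{j-1}\prec x_j,\,p(x_j)\ \vdash\qquad\qquad\\
F_{k+1}(I_j),\,p(x_{j+1}),\ldots,p(x_{k+1}).
\end{split}
\end{equation}
Now define
\begin{align*}
G_1&\equiv O(I_0)\vdash F_{k+1}(I_0),\,p(x_1),\ldots,p(x_{k+1}),\\
G_j&\equiv O([k+1])\vdash F_{k+1}([k+1]),\,p(x_j),\ldots,p(x_{k+1})
\quad(2\leq j\leq k+2).
\end{align*}
The clause $G_1$ is the variant $H_k\delta_0$ of $H_k$. We claim that, for
$1\leq j\leq k+1$, resolving $G_j$ with~(\ref{eq:E}) on $p(x_j)$ gives $G_{j+1}$. For
$j=1$ this follows from
\begin{align*}
O(I_0)\cup O(I_1)\cup\{x_0\prec x_1\}&=O([k+1]),\\
F_{k+1}(I_0)\cup F_{k+1}(I_1)&=F_{k+1}([k+1]).
\end{align*}
For $j\geq2$, each atom of~(\ref{eq:E}) other than the pivot already occurs on the same
side of $G_j$, so the inference just deletes $p(x_j)$ from $G_j$. After these further
$k+1$ inferences we have $G_{k+2}$, which is $H_{k+1}$. \qed
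\end{proof}

The next lemma is a variant of the lemma on iterated $\max$ terms in~\cite{CL15}. We
write
\[
m(t_0,\ldots,t_{j-1};t)=\max(t_0,\max(t_1,\ldots,\max(t_{j-1},t)\ldots)),
\]
which is $t$ when $j=0$.

\begin{lemma}\label{lem:units}
The clauses $U_j\equiv\ \vdash y_j\leq m(y_0,\ldots,y_j;z)$, for $0\leq j\leq n$, are
derivable from $(C1)$--$(C3)$ by a total of $2n+1$ resolution inferences.
\end{lemma}
\begin{proof}
Let $V_j$ be $\vdash z\leq m(y_0,\ldots,y_{j-1};z)$, so that $V_0$ is a variant of
$(C1)$. Under $\{z\leftarrow\max(y_j,z)\}$ the clause $V_j$ becomes
\[
\vdash\max(y_j,z)\leq m(y_0,\ldots,y_j;z).
\]
One resolution with $(C2)$ gives $U_j$, and one with $(C3)$ gives $V_{j+1}$. We need
$V_1,\ldots,V_n$ and $U_0,\ldots,U_n$. \qed
\end{proof}

\begin{lemma}\label{lem:order}
Given $1\leq k\leq n+1$, the clause $O([k-1])\vdash$ is derivable from $O([k])\vdash$
and $U_0,\ldots,U_{k-1}$ by $k$ resolution inferences.
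\end{lemma}
\begin{proof}
For $0\leq j\leq k$, let $M_j=m(s(x_0),\ldots,s(x_{j-1});x_k)$ and
\[
R_j\equiv O([k-1]),\,x_j\prec M_j,\ldots,x_{k-1}\prec M_j\vdash .
\]
Then $R_0$ is $O([k])\vdash$ and $R_k$ is $O([k-1])\vdash$. Let $j<k$. The substitution
$\{x_k\leftarrow\max(s(x_j),x_k)\}$ replaces $M_j$ by $M_{j+1}$ in $R_j$ and changes
nothing else. The clause $\vdash s(x_j)\leq M_{j+1}$ is an instance of $U_j$. Resolving
on this atom gives $R_{j+1}$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Given $n\geq0$, the clause set $C(n)$ has a refutation of length $(3n^2+13n+8)/2$ which
uses only the rule of Def.~\ref{def:res}. Each of its clauses has $O(n^2)$ symbols,
counting a variable or a numeral as one symbol.
\end{theorem}
\begin{proof}
Apply Lem.~\ref{lem:step} for $k=0,\ldots,n$ to obtain $O([n+1])\vdash$. Derive the
clauses of Lem.~\ref{lem:units} once. Then apply Lem.~\ref{lem:order} for
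$k=n+1,\ldots,1$. Since $O([0])$ is empty, the result is $\vdash$. The length is
\[
\sum_{k=0}^{n}2(k+1)+(2n+1)+\sum_{k=1}^{n+1}k=\frac{3n^2+13n+8}{2}.
\]
Each clause consists of $O(n^2)$ atoms of constant size and at most $n+1$ atoms of size
$O(n)$. \qed
\end{proof}

Def.~\ref{def:res} allows arbitrary unifiers, but the refutation stays polynomial
without them. By {\em binary factoring} we mean applying to a clause a most general
unifier of two atoms on the same side.

\begin{corollary}\label{cor:mgu}
Suppose that premises are renamed apart and that resolution uses a most general unifier
of one atom from each premise. Then $C(n)$ has a refutation with $(3n^2+13n+8)/2$
resolutions and $O(n^3)$ binary factorings, in which each clause has $O(n^2)$ symbols.
\end{corollary}
\begin{proof}
See Sec.~\ref{sec:mguproof}. \qed
\end{proof}

\section{Growth Rate of Arbitrary Refutations}\label{sec:growth}

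A first-order clause can stand for many ground clauses, so the number of ground clauses
in a proof says little about length. Along a single path, however, each inference is
met only once. We therefore construct a long path, going from the empty clause to a
leaf and instantiating the clauses as we go.

Call a ground atom $f(t)=c$ with $0\leq c\leq n$ a {\em value atom}. All other ground
atoms get a fixed truth value. Let $\sqsubseteq$ be the least reflexive and transitive
relation on ground terms with $t\sqsubseteq\max(t,t')$ and $t'\sqsubseteq\max(t,t')$.
The atom $t\leq t'$ is true iff $t\sqsubseteq t'$, and any remaining atom is false. All
ground instances of $(C1)$--$(C3)$ are then true. The atom $t\prec t$ is always false,
because $s(t)$ is not a subterm of $t$. Value atoms are decided on demand, as follows.

\begin{definition}[The $\theta$-adversary]\label{def:adv}
Let $1\leq\theta\leq n+1$ be an integer. Initially no value atom is decided. Once
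$f(t)=c$ has been declared true, the term $t$ is {\em placed} and the value $c$ is
{\em taken}. A question about an undecided atom $f(t)=c$ is answered thus:
\begin{itemize}
\item If $t$ is placed or $c$ is taken, the answer is ``false''.
\item Otherwise the question is {\em free}. If it is the $\ell$-th free question about
$t$, the answer is ``true'' with probability $1/(\theta-\ell+1)$, and ``false''
otherwise.
\end{itemize}
\end{definition}
The $\theta$-th free question about a term is always answered ``true'', so
$\ell\leq\theta$. No term receives two values, and no value is given to two terms.

A ground clause is {\em falsified} if all its antecedent atoms are true and all its
succedent atoms are false; in particular, all of them have been decided. Given a
refutation of $C(n)$, a {\em run} is the following walk. It maintains a node, labelled
$D$, and an assignment $\tau$ of ground terms to all variables, such that $D\tau$ is
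falsified. It starts at the empty clause with a fixed $\tau$.
\begin{itemize}
\item If $D$ was inferred by the unary rule and contains the instance $D'\sigma$ of its
premise, move to $D'$ with the assignment $\sigma\tau$.
\item If $D$ was inferred as in Def.~\ref{def:res}, ask the adversary about $P\tau$,
unless this atom already has a truth value. If it is false, move to $D_1$ with
$\sigma_1\tau$. If it is true, move to $D_2$ with $\sigma_2\tau$.
\end{itemize}
In each case the new ground clause is falsified. The run stops at a leaf.

\begin{lemma}\label{lem:run}
Every run ends in an instance $\vdash f(t)=0,\ldots,f(t)=n$ of $(C5)$. At that point
$t$ is not placed, and at least $n+2-\theta$ other terms are placed.
\end{lemma}
\begin{proof}
Instances of $(C1)$--$(C3)$ are true. A falsified instance of $(C4_i)$ would have true
atoms $f(t)=i$, $f(t')=i$ and $t\prec t'$. The last of these implies $t\neq t'$, so the
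value $i$ would have been given to two terms. Hence the leaf is $(C5)$.

All $n+1$ value atoms of the term $t$ in this instance have been declared false, so $t$
is not placed. At most $\theta-1$ of these questions were free. Each of the others
concerned a value that was taken. Thus at least $n+2-\theta$ values are taken, and they
belong to distinct terms. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Given $n\geq0$, every refutation of $C(n)$ has depth, and hence length, at least
$\lfloor(n+2)^2/4\rfloor+n+1$. Consequently a shortest refutation of $C(n)$ has length
$\Theta(n^2)$.
\end{theorem}
\begin{proof}
Consider the run in which every free question with $\ell<\theta$ is answered ``false''.
Each placed term has then been the subject of at least $\theta$ questions. By
Lem.~\ref{lem:run}, the run asks at least $\theta(n+2-\theta)+n+1$ questions. They are
asked at distinct resolution inferences on one path. Take
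$\theta=\lfloor(n+2)/2\rfloor$. The last claim follows with Thm.~\ref{thm:upper}. \qed
\end{proof}

The same adversary shows that, among trees, the factorial count of~\cite{CL15} is
optimal up to a factor $1+o(1)$ in the exponent. For the propositional principle with
any number of pigeons, the order $n\log n$ of the exponent is due to Dantchev and
Riis~\cite{DR}.

\begin{theorem}\label{thm:tree}
For every integer $1\leq\theta\leq n+1$, a tree-like refutation of $C(n)$ has at least
$\theta^{\,n+2-\theta}$ leaves labelled $(C5)$. In particular it has at least
$n^{(1-o(1))n}$ such leaves.
\end{theorem}
\begin{proof}
The probability of a run is the product of the probabilities of its answers. If a term
is placed by its $\ell$-th free question, the answers about it contribute
\[
\left(\prod_{i=1}^{\ell-1}\frac{\theta-i}{\theta-i+1}\right)
\frac{1}{\theta-\ell+1}=\frac1\theta .
\]
All other factors are at most $1$. By Lem.~\ref{lem:run}, each run has probability at
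most $\theta^{-(n+2-\theta)}$, so there are at least $\theta^{\,n+2-\theta}$ runs. Two
runs go to different premises at the first answer on which they differ. In a tree they
therefore end in different leaves, and these are labelled $(C5)$. For the last claim
take $\theta=\lceil n/\ln n\rceil$ with $n\geq3$. \qed
\end{proof}

\section{Refutations in the Schematic Resolution Calculus}\label{sec:schema}

Cerna and Leitsch observed that their refutation appears to grow too quickly in width,
relative to its depth, to be a resolution proof schema~\cite{CL15}. We first prove an
obstruction that applies to all refutations of $C(n)$, and then construct a schema that
overcomes it.

\subsection{Quadratic Recursion is Necessary}

\begin{theorem}\label{thm:noschema}
Given a refutation schema of $C(n)$, let $B(n)$ be the largest recursion argument
occurring in its evaluation at $n$. Then $B(n)=\Omega(n^2)$. Moreover, $C(n)$ has no
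refutation schema in which the numeric arguments of all calls, including the initial
one, are built only from $0$, successor and $\omega$-variables.
\end{theorem}
\begin{proof}
Let the schema have $q$ symbols, and let $\mu$ bound the nesting depth of $r$ in its
rules. Each branch of the evaluated tree is produced by a chain of calls. Along the
chain the index of the symbol never decreases, and while it stays the same the
recursion argument decreases. So the chain has at most $q(B(n)+1)$ calls, and the tree
has depth at most $\mu q(B(n)+1)$. Thm.~\ref{thm:lower} gives $B(n)=\Omega(n^2)$.

Now suppose the numeric arguments are restricted as stated. Each is then a numeral or a
variable plus a numeral, and these numerals are bounded by a constant $\kappa$. Suppose
that $M\geq n$ bounds the numeric arguments when a chain first enters some symbol. There
follow at most $M$ recursive calls of that symbol and then at most one call of a later
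symbol. Each call raises the bound by at most $\kappa$, so the next symbol is entered
with the bound $M+\kappa(M+1)$. Starting from $n+\kappa$ and repeating this at most $q$
times gives $B(n)=O(n)$, a contradiction. \qed
\end{proof}

The theorem places no restriction on individual terms, clause schemata or the
substitution schema. It also holds if $r$ may be applied when the pivot is absent from
a premise, since Thm.~\ref{thm:lower} allows weakening.

\subsection{Quadratic Recursion is Sufficient}

Def.~\ref{def:schema} has no mutual recursion. A rule makes a fixed number of recursive
calls, and each of them lowers the recursion argument by exactly one. We therefore use
a second refutation, in which all branches of the main recursion have the same length.
It rests on the following remark: if two distinct arguments of an injective function
have values at most $c$, then one of them has a value below $c$.

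\begin{definition}[Token game]\label{def:game}
There are $n+2$ tokens $0,\ldots,n+1$, all initially at height $n+1$. As long as two
tokens share a positive height, let $c+1$ be the greatest such height, and let $a<b$ be
the two least tokens at that height. A {\em move} lowers either $a$ or $b$ to height
$c$. A token is {\em alive} in a position if some sequence of further moves, possibly
empty, leaves it at height $0$.
\end{definition}

\begin{lemma}\label{lem:game}
Every complete play has exactly $T(n)=(n+1)(n+2)/2$ moves and ends with exactly one
token at height $0$. A token that has just been lowered is alive.
\end{lemma}
\begin{proof}
A play splits into rounds $\ell=n+1,\ldots,1$. At the start of round $\ell$ there are
$\ell+1$ tokens at height $\ell$, one at each of the heights $\ell+1,\ldots,n+1$, and
none lower. The next $\ell$ moves lower all but one of the tokens at height $\ell$,
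which gives the same situation for $\ell-1$. This proves the first claim.

Suppose token $i$ has just been lowered to height $c$. If $c=0$, it is alive. Otherwise
continue by lowering $i$ whenever it is one of $a,b$. The token left behind in a round
is one of the two tokens offered in the last move of that round, so it is not $i$.
Hence $i$ is lowered in each of the rounds $c,\ldots,1$. \qed
\end{proof}

We code sequences of moves in binary. The empty sequence has code $1$. If a sequence
has code $w$, then lowering $a$ gives the code $2w$, and lowering $b$ gives $2w+1$. For
the code $w$ of an incomplete play, let $a(n,w)$, $b(n,w)$ and $c(n,w)$ be the numbers
in Def.~\ref{def:game}. For the code of a complete play, let $e(n,w)$ be the token at
height $0$. In all other cases these functions are $0$. They are computed by simulating
at most $T(n)$ moves, so they are primitive recursive. We use defined function symbols
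for them, and also for $T$, doubling and truncated subtraction.

As in~\cite{CL16,Cerna16}, one sequence of terms serves as the substitution schema. Ours
is $u\leftarrow\lambda k.h(k)$, where
\[
h(0)\to0,\qquad h(k+1)\to\max(s(h(k)),h(k)).
\]
We write $C1(\alpha)$, $C2(\alpha,\beta,\gamma)$, $C3(\alpha,\beta,\gamma)$ and
$C4(i,\beta,\alpha)$ to display instances of the clauses of $C(n)$.

\begin{definition}\label{def:R}
The schema $\mathcal{R}=(\varrho_1,\ldots,\varrho_4)$ has the following rules, where
$a,b,c,e$ abbreviate $a(v,w)$, $b(v,w)$, $c(v,w)$, $e(v,w)$:
\begin{align*}
\varrho_1(0)&\to\varrho_2(T(0),0,1)\\
\varrho_1(k+1)&\to\varrho_2(T(k+1),k+1,1)\\[1mm]
\varrho_2(0,v,w)&\to\varrho_4(v,e,X)\\
\varrho_2(k+1,v,w)&\to r\bigl(\varrho_2(k,v,2w);\\
&\qquad\ r(\varrho_2(k,v,2w+1);\,Q;\,f(u(b))=c);\ f(u(a))=c\bigr)\\[1mm]
\varrho_3(0,i,j)&\to C1(u(j))\\
\varrho_3(k+1,i,j)&\to r\bigl(\varrho_3(k,i+1,j);\\
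&\qquad\ C3(s(u(i)),u(i),u(j));\ u(i+1)\leq u(j)\bigr)\\[1mm]
\varrho_4(0,i,X)&\to X\circ(\vdash f(u(i))=0)\\
\varrho_4(k+1,i,X)&\to\varrho_4\bigl(k,i,X\circ(\vdash f(u(i))=k+1)\bigr).
\end{align*}
Here $Q$ abbreviates the resolution term given by
\begin{align*}
Q&\equiv r\bigl(Q';\ C4(c,u(a),u(b));\ u(a)\prec u(b)\bigr),\\
Q'&\equiv r\bigl(\varrho_3(b-(a+1),a+1,b);\\
&\qquad\ C2(s(u(a)),u(a),u(b));\ u(a+1)\leq u(b)\bigr).
\end{align*}
Arguments that are not displayed are passed on unchanged. In the initial call, $X$ is
the empty clause and the auxiliary numeric arguments are $0$.
\end{definition}
These rules have the form required by Def.~\ref{def:schema}. In what follows, $u(i)$ is
replaced by $h(i)$ throughout.

\begin{lemma}\label{lem:Q}
Whenever $a<b$ and $c\leq n$, the term $Q$ evaluates to a derivation of
$f(h(a))=c,\,f(h(b))=c\vdash$ from instances of clauses of $C(n)$.
\end{lemma}
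\begin{proof}
We show by induction on $k$ that $\varrho_3(k,i,j)$ derives $\vdash h(i)\leq h(j)$ if
$i+k=j$. For $k=0$ this is an instance of $(C1)$. In the step, the recursive call
derives $\vdash h(i+1)\leq h(j)$. By the definition of $h$, the displayed instance of
$(C3)$ is $h(i+1)\leq h(j)\vdash h(i)\leq h(j)$, and the claim follows.

So the call in $Q'$ derives $\vdash h(a+1)\leq h(b)$. The instance of $(C2)$ in $Q'$ is
$h(a+1)\leq h(b)\vdash h(a)\prec h(b)$. Thus $Q'$ derives $\vdash h(a)\prec h(b)$, and
resolution with the instance of $(C4_c)$ finishes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:K}
Let $w$ code a sequence of $T(n)-k$ moves, and let $ht_w(i)$ be the height of token $i$
after them. Then $\varrho_2(k,n,w)$ evaluates to a derivation of $\vdash K(w)$ from
instances of clauses of $C(n)$, where
\[
K(w)=\{f(h(i))=d\mid i\text{ is alive at }w,\ ht_w(i)\leq d\leq n\}.
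\]
\end{lemma}
\begin{proof}
We use induction on $k$. If $k=0$, the play is complete, so only $e=e(n,w)$ is alive,
and its height is $0$. Since $X$ is empty, the call $\varrho_4(n,e,X)$ evaluates to
$\vdash f(h(e))=0,\ldots,f(h(e))=n$. This is $\vdash K(w)$, and it is an instance of
$(C5)$.

In the step, the recursive calls derive $\vdash K(2w)$ and $\vdash K(2w+1)$. Let $P_a$
and $P_b$ be the atoms $f(h(a))=c$ and $f(h(b))=c$. By Lem.~\ref{lem:game}, token $a$ is
alive at $2w$ and token $b$ is alive at $2w+1$, each at height $c\leq n$. Hence
$P_a\in K(2w)$ and $P_b\in K(2w+1)$. By Lem.~\ref{lem:Q}, the term $Q$ derives
$P_a,P_b\vdash$. The two resolutions in the rule therefore apply, and they give
\[
\vdash(K(2w)\setminus\{P_a\})\cup(K(2w+1)\setminus\{P_b\}).
\]
The heights at $2w$ and at $w$ differ only for $a$, where they are $c$ and $c+1$. So
$K(2w)\setminus\{P_a\}$ consists of the atoms $f(h(i))=d$ with $i$ alive at $2w$ and
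$ht_w(i)\leq d\leq n$. The same holds for $2w+1$ and $P_b$. A token is alive at $w$ iff
it is alive at $2w$ or at $2w+1$, so the union is $K(w)$. \qed
\end{proof}

\begin{theorem}\label{thm:schema}
The resolution proof schema $\mathcal{R}$, whose calls use primitive recursive defined
functions in their numeric arguments, is a refutation schema of $C(n)$. Its largest
recursion argument at $n$ is $(n+1)(n+2)/2$.
\end{theorem}
\begin{proof}
The call $\varrho_1(n)$ rewrites to $\varrho_2(T(n),n,1)$. Initially all heights are
$n+1$, so $K(1)$ is empty, and Lem.~\ref{lem:K} gives a refutation. The recursion
arguments of $\varrho_1$, $\varrho_3$ and $\varrho_4$ are at most $n$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The characteristic clause set of the NiA-schema needs $\Theta(n^2)$ resolution
inferences when derived clauses can be reused, and at least $n^{(1-o(1))n}$ when they
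cannot. It can be refuted in the calculus of Def.~\ref{def:schema} without adding a new
form of recursion, but only by recursing on a number at least quadratic in the
parameter.

Three questions remain. The first is the leading constant of $L(n)$, for which our
bounds give $1/4$ and $3/2$. The second is the total number of inferences when binary
factoring is counted, which lies between $\Omega(n^2)$ and $O(n^3)$. The third concerns
the size of evaluated schemata. The schema $\mathcal{R}$ does not describe the
refutation of Sec.~\ref{sec:refute}: it evaluates to a tree with $2^{T(n)}$ occurrences
of $(C5)$, which is more than in~\cite{CL15}. We do not know how closely a schema in the
sense of Def.~\ref{def:schema} can approach the bound of Thm.~\ref{thm:tree}.

\section{Appendix}

\subsection{Proof of Cor.~\ref{cor:mgu}}\label{sec:mguproof}

We derive a variant of each clause in the refutation of Thm.~\ref{thm:upper}. The
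unifiers in Lem.~\ref{lem:units} and~\ref{lem:order} are already most general, up to
renaming. It remains to treat the two kinds of inference in Lem.~\ref{lem:step}.

Resolve $E_j$ on $p(x_j)$ with the first atom of $(C4_k)$, using a most general
unifier. This removes $p(x_j)$ from the succedent and adds $p(y')$ and $x_j\prec y'$ to
the antecedent, for a new variable $y'$. If $j=0$, the result is a variant of $E_1$. If
$j\geq1$, factoring $p(y)$ with $p(y')$ gives $E_{j+1}$.

To obtain $G_{j+1}$, rename each variable $x_i$ of~(\ref{eq:E}) to $x'_i$; the result is
a variant of $E_j$. A most general unifier of the pivots is $\{x'_j\leftarrow x_j\}$.
The other variables of the resolvent are identified as follows.
\begin{itemize}
\item For $i>j$, factor the succedent atoms $p(x_i)$ and $p(x'_i)$.
\item For $i<j$ and $j\geq2$, factor the antecedent atoms $x_i\prec x_j$ and
$x'_i\prec x_j$.
\item For $i=0$ and $j=1$, the variable $x_0$ does not occur in $G_1$, so it suffices to
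rename $x'_0$.
\end{itemize}
Thus $G_{j+1}$ is reached after at most $k+1$ binary factorings. In total there are at
most $\sum_{k=0}^{n}\bigl(k+(k+1)^2\bigr)=O(n^3)$ of them. Each intermediate clause has
at most as many symbols as the two premises together, hence $O(n^2)$. \qed

\end{document}
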